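# Lazy Global and Local Search: Approximate Global Maximization of Gaussian Process Acquisition Functions in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each iteration of Gaussian process (GP) based optimization must maximize an acquisition function that can have as many peaks as there are observations. Combined global and local search reduces this work by revisiting one region at a time, but it gives up the decisions of the full GP. We show that a global and local search can retain these decisions, up to a chosen tolerance, at polylogarithmic amortized cost. We assume a fixed dimension, a known Hölder continuous scale mixture of Gaussian kernels (such as a Matérn kernel), and polynomially bounded responses and inverse noise variances. After each observation, our algorithm reports a short list of points that dominates the whole continuous design space in posterior mean and standard deviation, with error at most $\eta$ posterior standard deviations. The list contains a near-maximizer of expected improvement for every incumbent. For any adaptive design, $T$ iterations take $T\eta^{-3}$ expected arithmetic operations, up to logarithmic factors, if the data follow the GP or are exact values of a fixed function in its reproducing kernel Hilbert space. For noisy values of such a function, the same bound holds when the standard deviation carries the usual frequentist inflation factor. Conversely, under the Strong Exponential Time Hypothesis, either very high accuracy or unrestricted data makes the problem require essentially quadratic time, already in the plane with one global and one local Gaussian kernel.

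*Key words:* Bayesian optimization; Gaussian process; global and local search; computational complexity

## 1. Introduction

Bayesian optimization (BO) treats problems of the form
$$\max_{x\in\Omega} f(x),\qquad \Omega=[0,1)^d,$$
where $f$ is available only through evaluations, which may be noisy. After $t$ evaluations, a GP model supplies a posterior mean $m_t(x)$ and standard deviation $s_t(x)$. The next point maximizes an acquisition function. Common choices depend only on $(m_t(x),s_t(x))$, including expected improvement (EI; Jones et al. 1998) and the upper confidence bound (UCB; Srinivas et al. 2010).

When evaluations are fast and there is a deadline, this computation determines how many points can be tried. Meng, Wang and Ng (2021) give a maritime example in which a full-GP method loses to random search within a five-minute limit. Their CGLO algorithm splits the response into a global trend and local residuals. It uses the trend to select a region and a switching criterion to decide when to leave it. CGLO is faster, but its selected points are not guaranteed to be good under the acquisition function of the full GP. We ask whether this sacrifice is necessary.

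Other scalable methods face the same tradeoff. Calandriello et al. (2020) retain the regret of GP-UCB in time $\tilde O(TA\,d_{\rm eff}^2)$, where $A$ is the size of a finite candidate set and $d_{\rm eff}$ is the effective dimension. For a Matérn model on a continuous domain, both can grow polynomially with $T$. Shekhar and Javidi (2018) and Rando et al. (2022) replace acquisition maximization by optimistic tree search. Schneider and Welch (2026) obtain linear time by recursively partitioning the problem. Fast algorithms for kernel matrices (Schäfer et al. 2021) and approximation results for their inverses (Angleitner et al. 2023) address the cost of prediction.

Fast prediction does not settle the question. An acquisition function can have order $t$ local maxima, and one observation can move all of them. Rescanning them costs order $T^2$ over a run, even if each prediction takes constant time. To our knowledge, no published method approximately maximizes full-GP EI over a continuous domain in nearly linear total time for general Matérn kernels.

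Our contributions are as follows.

1. We develop Lazy Global and Local Search (LGLS). In fixed dimension, for Gaussian scale mixtures and under the size bounds of Assumption 1, it maintains a short list that approximately dominates all of $\Omega$ under the full posterior. This holds for every data sequence.
2. We bound its running time by the cumulative bias of the model's predictions (Theorem 1). At fixed tolerance, the bound is nearly linear for data drawn from the model and for exact values of a fixed function in the reproducing kernel Hilbert space (RKHS). It is also nearly linear for noisy RKHS values if the standard deviation is inflated (Corollary 1).
3. We prove a conditional quadratic lower bound in dimension two (Theorem 2). Neither the dependence on the tolerance nor the dependence on the bias can be made polylogarithmic.

These are complexity results. The powers of the logarithms grow with $d$ and are large, and we make no claim about practical speed.

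Section 2 explains the idea. Section 3 develops the model, and Section 4 gives the algorithm. Sections 5 and 6 state the upper and lower bounds, and Section 7 concludes. The proofs are in the appendices.

## 2. Overview of the LGLS Algorithm

Consider a region containing many local peaks, and suppose that new observations arrive far away. They affect the region only through the components of the GP whose lengthscales are at least the size of the region. Those components are smooth there, so a small vector of inducing values describes them. If the posterior law of this vector has hardly moved, *measured in its own standard deviations*, then the posterior at every point of the region has hardly moved in the same sense. One small test therefore certifies all earlier searches inside the region.

LGLS applies this test on a tree of regions and descends only where it fails or where new data are nearby. Failures are rare because, under the model, the squared movement of a posterior mean is paid for by a loss of posterior variance. In standardized units, the total available loss is a log-determinant, which is polylogarithmic. At fixed tolerance, distant observations thus reopen each region only polylogarithmically often in expectation.

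Several ingredients have precedents. Delaying work until a determinant changes appears in Abbasi-Yadkori et al. (2011), and a related variance rule appears in Calandriello et al. (2020). They apply one rule to the whole model, whereas we apply a separate rule to each region at each scale. Trees of certificates are standard in kinetic data structures (Basch et al. 1999). Our lists resemble approximate Pareto sets (Papadimitriou and Yannakakis 2000), and De Ath et al. (2021) discuss the Pareto front of mean and uncertainty in BO.

## 3. Multilevel Model Development

This section builds the prediction subroutine. It repeats a global and local decomposition at every scale, in the spirit of Chou et al. (1994) and Katzfuss (2017). It uses Chebyshev interpolation as in Fong and Darve (2009), and the exponential conjugation argument of Combes and Thomas (1973). We claim no priority for this subroutine. We prove its properties because we need them for arbitrary designs and in the particular form of Lemma 3.

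### 3.1. GP Model Review

The prior has mean zero and covariance
$$k(x,x')=\int_0^\infty \exp(-|x-x'|^2/\ell^2)\,\pi(d\ell), \tag{1}$$
where $\pi$ is a probability measure. This class includes the Gaussian, Matérn, rational quadratic and powered exponential kernels, and their convex combinations.

Observation $t$ consists of a point $x_t\in\Omega$, a response $y_t$ and a known noise variance, or nugget, $\lambda_t$. Points may repeat. After $t$ observations, put $\Lambda=\operatorname{diag}(\lambda_a)$, $K=(k(x_a,x_b))+\Lambda$ and $k_x=(k(x,x_a))_a$. Then
$$m_t(x)=k_x^\top K^{-1}y,\qquad s_t^2(x)=1-k_x^\top K^{-1}k_x .$$
We use these formulas whether or not the data follow the model. The standardized prediction errors are
$$\xi_t=\frac{y_t-m_{t-1}(x_t)}{\sqrt{s_{t-1}^2(x_t)+\lambda_t}} .$$
With $\|\cdot\|_k$ denoting the RKHS norm, they satisfy the standard identities
$$\chi_t^2:=\sum_{a\le t}\xi_a^2=y^\top K^{-1}y=\min_u\Big\{\|u\|_k^2+\sum_{a\le t}\frac{(y_a-u(x_a))^2}{\lambda_a}\Big\}. \tag{2}$$

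The user chooses a tolerance $\eta$ and an inflation factor $\omega$. Acquisition functions are computed from $(m_t,\omega s_t)$, so ordinary EI has $\omega=1$.

**Assumption 1.** *The dimension $d$ and an exponent $\alpha>0$ are fixed. A number $N$ is given such that*
$$T\le N,\quad |y_t|\le N,\quad \lambda_t\ge 1/N,\quad 1/N\le\eta\le1,\quad 1\le\omega\le N,$$
*and $\pi((0,u])\le (Nu)^\alpha$ for all $u>0$.*

For a Hölder continuous kernel of the form (1), the last condition holds when $N$ is large. Indeed, $(1-e^{-1})\pi((0,u])\le 1-k(x,x')$ when $|x-x'|=u$.

Put $L=\log N$. Enlarging $N$ preserves the assumption, so we take it larger than any required constant. The notation $\tilde O$ hides a factor $L^{O(1)}$, with constants depending only on $d$ and $\alpha$. A quantity is *negligible* if its size is $\exp(-\Omega(L^3))$.

We count real arithmetic operations and comparisons, and count evaluations of elementary functions and the normal distribution function as single operations. The algorithm also uses a table of $\tilde O(1)$ values of the kernels $k_j$ defined below. These one-dimensional integrals do not depend on the data, and we regard the table as given.

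### 3.2. An Additive Model at Every Scale

For $0\le j\le J$, partition $\Omega$ into half-open dyadic *cells* of side $2^{-j}$. Let $Q_j(x)$ be the cell containing $x$. The *distance* between two cells of one level is the $\ell_\infty$ distance between their integer indices.

Let $k_j$ be the part of (1) with $2^{-j-1}<\ell\le2^{-j}$, except that $k_0$ includes all $\ell>1/2$. In every cell place a tensor grid of $p^d$ Chebyshev points of the first kind, called inducing points. We use the following notation.

| Notation | Definition |
|---|---|
| $\phi_j(x)$ | Values at $x$ of the Lagrange basis of $Q_j(x)$, padded with zeros for the other cells |
| $\Phi_j$ | Matrix with rows $\phi_j(x_a)^\top$ |
| $B_j$ | Matrix of $k_j$ at the inducing points of level $j$ |
| $R_j$ | Matrix with rows $\phi_{j-1}(z)^\top$, for inducing points $z$ of level $j$; $R_0=0$ |

Polynomial reproduction gives $\phi_j(x)^\top R_j=\phi_{j-1}(x)^\top$ for $j\ge1$. Take independent vectors $g_j\sim\mathcal N(0,B_j)$ and set
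$$u_0=g_0,\qquad u_j=R_ju_{j-1}+g_j,\qquad \tilde f(x)=\phi_J(x)^\top u_J .$$
We call $\tilde f$ the *multilevel model*. Its kernel is $\sum_j\tilde k_j$, where $\tilde k_j(x,x')=\phi_j(x)^\top B_j\phi_j(x')$. The vector $u_j$ is the global trend as seen from level $j$. Neighboring cells remain correlated.

**Lemma 1.** *Under Assumption 1, $1/(2N)\le s_t\le1$ and $|m_t|\le N^2$. There are $J,p=O(L)$ such that $\pi((0,2^{-J-1}])\le N^{-20}$ and $|\tilde k_j-k_j|\le N^{-20}$ for all $j$. The posterior means and variances of the two models then differ by at most $N^{-11}$, and their standardized prediction errors differ by at most $N^{-6}$.*

Define
$$K_j=\Lambda+\sum_{i\ge j}\Phi_iB_i\Phi_i^\top,\qquad K_{J+1}=\Lambda .$$
This is the covariance of the data after the coarser components are removed. Its inverse is local for every design.

**Lemma 2.** *Under Assumption 1, for $1\le j\le J+1$,*
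$$|(K_j^{-1})_{ab}|\le 2N\exp(-2^j|x_a-x_b|/L).$$

### 3.3. A Two-Stage Procedure for the Posterior

**Fine-to-coarse stage.** Put
$$[M_j,\ v_j]=\Phi_j^\top K_{j+1}^{-1}[\Phi_j,\ y],\qquad [P_j,\ w_j]=\Phi_j^\top K_j^{-1}[\Phi_j,\ y].$$
The resolvent identity and $\Phi_{j-1}=\Phi_jR_j$ give
$$(I+M_jB_j)[P_j,\ w_j]=[M_j,\ v_j],\qquad [M_{j-1},\ v_{j-1}]=[R_j^\top P_jR_j,\ R_j^\top w_j]. \tag{3}$$

We store sparse approximations, marked by hats, starting from the exact $(M_J,v_J)$. Let $r=\lceil L^4\rceil$. For a cell $Q$, let $W=W(Q)$ consist of the inducing points in cells within distance $r$ of $Q$. Solve
$$\big(I+(\hat M_j)_{WW}(B_j)_{WW}\big)[X,\ w]=[(\hat M_j)_{WW},\ (\hat v_j)_W]. \tag{4}$$
The rows belonging to $Q$, padded with zeros, define the corresponding rows of $(\hat P_j,\hat w_j)$. The second identity in (3) then defines $(\hat M_{j-1},\hat v_{j-1})$.

**Coarse-to-fine stage.** Given $u_{j-1}$ and the data, $g_j$ has mean $B_jw_j-B_jP_jR_ju_{j-1}$ and covariance $V_j=B_j-B_jP_jB_j$. Hence the posterior moments of $u_j$ satisfy
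$$\mu_j=F_j\mu_{j-1}+B_jw_j,\qquad \Sigma_j=F_j\Sigma_{j-1}F_j^\top+V_j,\qquad F_j=(I-B_jP_j)R_j . \tag{5}$$
Let $\hat B_j$ be $B_j$ with entries between cells at distance greater than $r$ deleted. We run (5) with the coefficients
$$\hat F_j=(I-\hat B_j\hat P_j)R_j,\qquad \hat B_j\hat w_j,\qquad \hat V_j=B_j-\tfrac12\hat B_j(\hat P_j+\hat P_j^\top)\hat B_j . \tag{6}$$

Let $U(Q)$ consist of the inducing points in cells within distance $2r$ of $Q$. Write $(\hat\mu_Q,\hat\Sigma_Q)$ for the computed moments restricted to $U(Q)$. The rows of $\hat F_j$ in $U(Q)$ involve only $U(Q')$, where $Q'$ is the parent of $Q$. These moments can therefore be computed on demand along one path from the root. At level $J$ they give
$$\hat m(x)=\phi_J(x)^\top\hat\mu_{Q_J(x)},\qquad \hat s^2(x)=\phi_J(x)^\top\hat\Sigma_{Q_J(x)}\phi_J(x).$$

An observation at $x$ *touches* a level-$j$ cell if that cell is within distance $5r$ of $Q_j(x)$. Each observation touches $\tilde O(1)$ cells. If it touches a cell, it also touches the parent. Finally, put
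$$\rho=\exp(-L^{5/2}),\qquad \hat A_Q=\hat\Sigma_Q+\rho I .$$

**Lemma 3.** *Under Assumption 1, the following hold.*

*(a) Adding an observation, or computing any $(\hat\mu_Q,\hat\Sigma_Q)$, takes $\tilde O(1)$ operations. These moments have negligible error with respect to the multilevel model. Also, $|\hat m-m_t|\le N^{-10}$ and $|\hat s^2-s_t^2|\le N^{-10}$.*

*(b) For every cell $Q$ and $x\in Q$, there are a vector $h$ and scalars $h_1,h_2$ such that*
$$\hat m(x)=h^\top\hat\mu_Q+h_1,\qquad \hat s^2(x)=h^\top\hat\Sigma_Qh+h_2,\qquad h^\top\hat A_Qh\le2\hat s^2(x).$$
*The triple $(h,h_1,h_2)$ changes only when an observation touches $Q$.*

*(c) Suppose that $Q$ has level $J$ or has never been touched. On $Q$, $\hat m$ equals a polynomial $\mathsf m$, and $\hat s^2$ is within $N^{-10}$ of a polynomial $\mathsf v$. Both have degree $O(L)$ and can be computed in $\tilde O(1)$ operations.*

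## 4. Lazy Global and Local Search

LGLS maintains the following object.

**Definition 1.** A finite set $S_t\subset\Omega$ is an *$(\eta,\omega)$-shortlist* if, for every $x\in\Omega$, some $x'\in S_t$ satisfies
$$|s_t(x')-s_t(x)|\le\eta\,s_t(x),\qquad m_t(x')\ge m_t(x)-\eta\,\omega s_t(x). \tag{7}$$

The definition refers to the exact posterior for kernel (1). Its tolerance shrinks wherever that posterior becomes precise.

The algorithm keeps a tree of cells, initially consisting of the root $\Omega$. Each node $Q$ stores a list $S_Q\subset Q$ and a snapshot $(\mu_Q^\circ,A_Q^\circ)$. Set $\theta=\eta/(18(J+1))$.

**Algorithm 1 (LGLS)**

- *Step 1 (Initialization).* Refresh the root.
- **Repeat Steps 2 and 3 for each observation.**
- *Step 2 (Model update).* Update the arrays of Section 3.3. Give every touched cell of level less than $J$ its $2^d$ children, if they are not already present.
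- *Step 3 (Search).* Refresh the root and report its list.

To *refresh* $Q$, apply the Global Search Step if it has children, and the Local Search Step otherwise. Then store $(\mu^\circ_Q,A^\circ_Q)=(\hat\mu_Q,\hat A_Q)$.

### 4.1. Global Search Step

Refresh every child that is new, is touched by the current observation, or satisfies the switching criterion below. Evaluate the current $(\hat m,\hat s)$ at all points in the children's lists. Group these points by $\lfloor\theta^{-1}\log\hat s\rfloor$, and keep a point with the largest $\hat m$ from each group. The retained points form $S_Q$.

### 4.2. Local Search Step

Take the polynomials of Lemma 3(c). For each interval $I_a=[e^{2a\theta},e^{2(a+1)\theta}]$, $a\in\mathbb Z$, that meets $[N^{-3},2]$, consider
$$\max\{\mathsf m(x):x\in\overline Q,\ \mathsf v(x)\in I_a\}. \tag{8}$$
If this is feasible, find $x'\in Q$ such that $\mathsf m(x')$ is at least the maximum minus $2N^{-10}$, and $\mathsf v(x')$ is within $N^{-10}$ of $I_a$. These points form $S_Q$. Appendix C shows how to find them.

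### 4.3. Switching Criterion

An untouched child $Q$ is searched again if
$$\big\|(A_Q^\circ)^{-1/2}(\hat A_Q-A_Q^\circ)(A_Q^\circ)^{-1/2}\big\|_F>\theta
\quad\text{or}\quad
\big|(A_Q^\circ)^{-1/2}(\hat\mu_Q-\mu_Q^\circ)\big|>\theta\omega. \tag{9}$$
The squares of both statistics can be computed with one matrix inverse. If neither inequality holds, no node in the subtree of $Q$ is refreshed.

## 5. Accuracy and Running Time of LGLS

Accuracy needs only Assumption 1. For the running time, we measure how far the prediction errors are from unpredictable noise.

**Assumption 2.** *There is a filtration $(\mathcal F_t)$ such that $(x_t,\lambda_t)$ is $\mathcal F_{t-1}$-measurable and $y_t$ is $\mathcal F_t$-measurable. There is an adapted decomposition $\xi_t=\zeta_t+\nu_t$ with*
$$\mathbb E[\zeta_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\zeta_t^2\mid\mathcal F_{t-1}]\le1,\qquad \mathbb E\sum_{t\le T}\nu_t^2\le\mathcal E .$$

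The algorithm does not use $\mathcal E$. The design may depend on all earlier data and shortlists. To accommodate unbounded noise, we halt without processing the first observation with $|y_t|>N$, if there is one. Sums over time then include that observation and end there.

The analysis has three steps: the leaves are solved accurately, old lists remain accurate while (9) is false, and (9) is rarely true. For pairs of means and standard deviations, write $(m',s')\succeq_\kappa(m,s)$ if
$$|\log(s'/s)|\le\kappa\quad\text{and}\quad m'\ge m-(e^\kappa-1)\omega s .$$
Direct substitution shows that the parameters $\kappa$ add under composition. A list *$\kappa$-dominates* $Q$ if, for each $x\in Q$, it contains a point whose pair $(\hat m,\hat s)$ is $\succeq_\kappa$ the pair at $x$.

**Lemma 4.** *Under Assumption 1, the Local Search Step takes $\tilde O(1/\eta)$ operations and returns $O(L/\theta)$ points that $2\theta$-dominate $Q$.*

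**Lemma 5.** *Under Assumption 1, suppose that $Q$ has not been touched since its last refresh and that (9) is false. For every $x\in Q$, the current pair $(\hat m(x),\hat s(x))$ and the pair at that refresh satisfy $\succeq_{3\theta}$ in both directions.*

**Lemma 6.** *Under Assumptions 1 and 2, the expected total number of refreshes is*
$$\tilde O\big(T\eta^{-2}+T\eta^{-1}\sqrt{\mathcal E}/\omega\big).$$

**Theorem 1.** *For kernel (1) and under Assumption 1, the deterministic algorithm LGLS reports an $(\eta,\omega)$-shortlist of $O(\eta^{-1}\log^2N)$ points after every observation. If Assumption 2 also holds, the expected total number of operations for $T$ observations is*
$$\tilde O\left(\frac{T}{\eta^3}+\frac{T\sqrt{\mathcal E}}{\eta^2\,\omega}\right). \tag{10}$$

**Corollary 1.** *Under Assumption 1, with the halting convention above, the expected total cost has the following bounds for every adaptive design.*

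*(a) If $f$ is drawn from the GP and the noise is independent Gaussian with variances $\lambda_t$, the cost is $\tilde O(T\eta^{-3})$.*

*(b) If $y_t=f(x_t)$, with $\lambda_t$ serving as a nugget, the cost is deterministically $\tilde O(T\eta^{-3}(1+\|f\|_k))$.*

*(c) Let $y_t=f(x_t)+\varepsilon_t$ for a fixed $f$, where $\varepsilon_t$ has conditional mean zero and conditional variance at most $\lambda_t$. Let $\gamma$ be a deterministic bound on the information gain $\frac12\sum_t\log(1+s_{t-1}^2(x_t)/\lambda_t)$. Then (10) holds with $\mathcal E=\|f\|_k^2+2\gamma$. In particular, the cost is $\tilde O(T\eta^{-3})$ if $\omega^2\ge\|f\|_k^2+2\gamma$.*

*(d) For arbitrary responses with $y_t^2/\lambda_t=O(1)$, the cost is deterministically $\tilde O(T^{3/2}\eta^{-3})$.*

Parts (a), (b) and (d) allow $\omega=1$. The inflation in (c) has the order used in the frequentist analysis of GP-UCB, evaluated at the horizon (Chowdhury and Gopalan 2017).

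For an incumbent $y^*$ and a standard normal $Z$, let $\mathrm{EI}_t(x)=\mathbb E(m_t(x)+\omega s_t(x)Z-y^*)_+$.

**Corollary 2.** *Under Assumptions 1 and 2, and within the cost (10), one can find after each observation, for any supplied incumbent, a point $x'$ with*
$$\mathrm{EI}_t(x')\ge(1-\eta)\sup_{x\in\Omega}\mathrm{EI}_t(x)-1/N .$$
*For $\eta\le1/2$, every shortlist also satisfies*
$$\max_{S_t}\big(m_t+(1+4\eta)\omega s_t\big)\ge\sup_\Omega(m_t+\omega s_t).$$

Thus, when $N$ is polynomial in $T$ and the data follow the model, a run in which every decision attains 99% of the globally maximal EI, less $1/N$, costs $T\log^{O(1)}T$ expected operations.

## 6. A Lower Bound for Acquisition Maximization

Lemma 3 provides very accurate predictions at polylogarithmic cost for arbitrary data. We show that maximization is harder.

The Orthogonal Vectors problem asks whether two sets of $n$ vectors in $\{0,1\}^D$ contain an orthogonal pair, one vector from each set. Assume the Strong Exponential Time Hypothesis (SETH) for randomized algorithms. Then, for every $\delta>0$, there is a $c$ such that this problem has no $O(n^{2-\delta})$-time algorithm for $D=\lceil c\log n\rceil$ (Williams 2005). Backurs et al. (2017) derive hardness of kernel methods from SETH when the input dimension grows. Our reduction stays in the plane.

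**Theorem 2.** *Assume SETH, and let $\delta>0$. Take $d=2$, $\alpha=\omega=1$, and kernels that are mixtures of two Gaussian kernels, specified in the input. No algorithm maintains an $(\eta,1)$-shortlist under Assumption 1 in total time $T^{2-\delta}(\log N)^{O(1)}$. This remains true under either one of the following restrictions:*

*(a) the data satisfy $\chi_T^2\le1$, so that $\mathcal E=1$ is admissible;*

*(b) the tolerance is $\eta=1/2$.*

*In case (b), the same bound applies to the EI task of Corollary 2.*

Here algorithms run on a word RAM and may have bounded error. The inputs are rationals with polylogarithmically many bits, and the hard instances have $\log N=O(\log^3T)$. Their designs are prescribed by the reduction, so the theorem does not address only the designs that EI itself would generate.

## 7. Conclusion

In fixed dimension, a global and local search can follow the full GP's acquisition function to within a small fraction of a posterior standard deviation. Its total cost is nearly linear in the settings of Corollary 1(a) and (b), and in setting (c) with inflation. The reason is that distant data can reopen a region only by consuming its limited uncertainty or by being systematically mispredicted. Theorem 2 shows that, under SETH, some tolerance and some control of the data are both needed.

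Three questions remain. First, for uninflated EI on a fixed noisy RKHS function, our bound has an extra factor $\sqrt\gamma$, and we do not know whether it is necessary. Second, we have not treated refitted or region-specific hyperparameters. Third, criteria such as the knowledge gradient depend on posterior correlations and would need a richer summary than a shortlist.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Under the prior, a linear predictor with weights of $\ell_1$ norm $u$ has mean squared error at least
$$(1-u)_+^2+u^2/N^2\ge 1/(1+N^2).$$
The first term follows from the triangle inequality in $L^2$, and the second is due to the noise. This bounds $s_t$. Cauchy–Schwarz and (2) give $|m_t|\le\chi_t\le N^2$.

Assumption 1 gives the choice of $J$. Rescale two level-$j$ cells to $[-1,1]^d$. Since $2^{-j}/\ell\le2$ on the support defining $k_j$, this kernel is analytic and uniformly bounded, in each variable, on the Bernstein ellipse of parameter 2. Its best polynomial approximation error in that variable is therefore $O(2^{-p})$. The Chebyshev Lebesgue constant is $O(\log p)$ (Trefethen 2013, Chapters 8 and 15). Interpolating the $2d$ variables successively gives error $O(2^{-p}\log^{2d}p)$, so $p=O(L)$ suffices.

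The two full kernels now differ by at most $N^{-19}$. Both data covariance matrices have inverses of norm at most $N$, and $|y|\le N^{3/2}$. By the resolvent identity, the posterior means and variances differ by $O(N^5N^{-19})$. The assertion about prediction errors follows because their denominators are at least $N^{-1/2}$ and their numerators are $O(N^2)$. ∎

**Proof of Lemma 2.** Fix $b\in\mathbb R^d$ with $|b|=2^j/L$, and let $E=\operatorname{diag}(e^{b\cdot x_a})$. For $\ell\le2^{-j}$ and $G\sim\mathcal N(0,2\ell^{-2}I)$, completing the square gives
$$e^{b\cdot z-|z|^2/\ell^2}=e^{\ell^2|b|^2/4}\,\mathbb E\,e^{\mathrm iG\cdot(z-\ell^2b/2)}.$$
For a real vector $c$, the quadratic form of the conjugated Gaussian kernel matrix is thus
$$e^{\ell^2|b|^2/4}\,\mathbb E\Big[\Big|\sum_ac_ae^{\mathrm iG\cdot x_a}\Big|^2\cos(\ell^2G\cdot b/2)\Big].$$
The argument of the cosine is centered Gaussian with variance at most $1/(2L^2)$. The cosine is therefore negative with probability at most $2e^{-L^2}$, and the form is at least $-4Ne^{-L^2}|c|^2$. This bound survives integration over $\ell$.

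It remains to replace $k_i$ by $\tilde k_i$ for $i\ge j$. Put $u=2^i|x-x'|$. The conjugating weight is at most $e^u$. If $u\le L$, the weighted error is at most $N^{-19}$. If $u>L$, both kernels are at most $Ne^{-(u-2\sqrt d)^2}$ in absolute value, and the same bound holds. Consequently,
$$c^\top EK_jE^{-1}c\ge\big(N^{-1}-4Ne^{-L^2}-(J+1)N^{-18}\big)|c|^2\ge\frac{|c|^2}{2N}.$$
Hence $\|EK_j^{-1}E^{-1}\|\le2N$. For each entry, choose $b$ in the direction of the difference between its two design points. ∎

## Appendix B. Proof of Lemma 3

All exact arrays have dimensions and entries bounded by $N^{O(1)}$, uniformly in $j$. Entrywise and operator norms are therefore equivalent up to such factors.

**Accuracy.** Fix a level and omit its subscript. By (3),
$$(I+MB)^{-1}=I-PB .$$
Lemma 2 and the Gaussian decay of $B$ show that the entries of $M$ and $I-PB$ between cells at distance at least $r/2$ are at most $N^{O(1)}e^{-L^3/5}$. At level zero there are no such entries.

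Let $M'$ and $v'$ be $M$ and $v$ with everything outside $W(Q)$ set to zero. Since $M'$ and $B$ are positive semidefinite,
$$(I+M'B)^{-1}=I-M'^{1/2}(I+M'^{1/2}BM'^{1/2})^{-1}M'^{1/2}B$$
has norm $N^{O(1)}$. The pair $[X',w']=(I+M'B)^{-1}[M',v']$ is supported on $W(Q)$ and solves (4) with exact inputs. Subtracting its equations from (3) gives
$$P-X'=(I-PB)(M-M')(I-BX'),$$
$$w-w'=(I-PB)\big(v-v'-(M-M')Bw'\big).$$
In rows within distance $r/2$ of $Q$, the vector $v-v'$ vanishes and $M-M'$ contains only distant entries. In rows belonging to $Q$, the matrix $I-PB$ gives negligible weight to all the other rows. The errors in the rows of $Q$ are therefore at most $N^{O(1)}e^{-L^3/5}$.

Let $\delta_j$ be the error in $(\hat M_j,\hat v_j)$, so that $\delta_J=0$. If $\delta_j$ is negligible, (4) is invertible and its solution changes by at most $N^{O(1)}\delta_j$. Thus both $\delta_{j-1}$ and the error in $(\hat P_j,\hat w_j)$ are at most
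$$N^{O(1)}\big(\delta_j+e^{-L^3/5}\big).$$
Over $O(L)$ levels the amplification is $e^{O(L^2)}$, so all these errors are negligible by induction. The coefficients (6) then have negligible error, and (5) amplifies it by at most another factor $e^{O(L^2)}$. Lemma 1 gives the stated bounds for $\hat m$ and $\hat s^2$.

**Cost.** An observation at $x$ changes $(M_J,v_J)$ only in $Q_J(x)$. Suppose that the changed rows of $(\hat M_j,\hat v_j)$ lie within distance $r$ of $Q_j(x)$. Then those of $(\hat P_j,\hat w_j)$ lie within distance $2r$, and their parents lie within distance $r$ of $Q_{j-1}(x)$.

Each level therefore requires $O(r^d)$ solves of size $O((rp)^d)$. We store the nonzero blocks in balanced search trees. A query uses $J+1$ matrix operations of comparable size. This proves (a).

**Dependence on distant data.** The coefficients (6) used for a cell involve rows of $(\hat P_j,\hat w_j)$ within distance $3r$ of it. By the preceding argument, they change only when the cell is touched. An observation that does not touch $Q$ touches none of its descendants.

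Composing (5) from $Q$ down to $x$ gives the two identities in (b), with $|h|\le e^{O(L^2)}$. The scalar $h_2$ is a sum of quadratic forms in the matrices $\hat V_i$, at vectors of norm at most $e^{O(L^2)}$. Each $V_i$ is positive semidefinite, so the negative part of $h_2$ is negligible. Hence
$$h^\top\hat A_Qh=\hat s^2(x)-h_2+\rho|h|^2\le2\hat s^2(x).$$

Finally, if a level-$j$ cell has never been touched, its descendants have the coefficients for empty data, namely $R_i$, $0$ and $B_i$. Thus
$$\hat m(x)=\phi_j(x)^\top\hat\mu_Q,\qquad \hat s^2(x)=\phi_j(x)^\top\hat\Sigma_Q\phi_j(x)+\sum_{i>j}\tilde k_i(x,x).$$
These formulas also hold for every level-$J$ cell. Replacing each $\tilde k_i(x,x)$ by the constant $k_i(x,x)$ proves (c). ∎

## Appendix C. Proofs of Lemmas 4, 5 and 6

**Proof of Lemma 4.** Feasibility of $a$ polynomial inequalities of degree at most $b\ge2$ in $d$ real variables can be decided in $(ab)^{O(d)}$ arithmetic operations and comparisons (Renegar 1992, Theorem 1.1). Thus we can test the constraints in (8), together with $\mathsf m\ge c$, in $\tilde O(1)$ operations.

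Since $|\mathsf m|\le2N^2$ on $\overline Q$, a bisection with $O(L)$ steps finds a feasible $c$ within $N^{-10}$ of the maximum. Next, repeatedly halve the cube in each coordinate, retaining a closed subcube that meets the feasible set for this $c$. By Markov's polynomial inequality, $\mathsf m$ and $\mathsf v$ have Lipschitz constants $N^{O(1)}$ in cell coordinates. After $O(L)$ halvings, the center of the subcube is the required $x'$.

There are $O(L/\theta)$ intervals, and they cover the range of $\mathsf v$. For $x\in Q$, the point returned for an interval containing $\mathsf v(x)$ satisfies
$$\hat m(x')\ge\hat m(x)-2N^{-10},\qquad |\log(\hat s(x')/\hat s(x))|\le\theta+O(N^{-8}).$$
Since $\theta\ge N^{-2}$ and $\hat s\ge1/(3N)$, this gives $2\theta$-domination. ∎

**Proof of Lemma 5.** Let $(m^\circ,s^\circ)$ be the pair at $x$ at the last refresh. The triple in Lemma 3(b) has not changed. Since (9) is false,
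$$|\hat s^2(x)-(s^\circ)^2|\le\theta\,h^\top A_Q^\circ h\le2\theta(s^\circ)^2,$$
$$|\hat m(x)-m^\circ|\le\theta\omega\sqrt{h^\top A_Q^\circ h}\le2\theta\omega s^\circ .$$
Both relations follow because $\theta\le1/18$. ∎

**Proof of Lemma 6.** On every run, $\tilde O(T)$ nodes are created and $\tilde O(T)$ refreshes are caused by touches. It remains to count those caused by (9).

Fix a level-$j$ cell $Q$. In this proof, let $\mu_t$ be the exact multilevel posterior mean of $(u_j)_{U(Q)}$ at time $t$. Let $A_t$ be its posterior covariance plus $\rho I$. The Gaussian update formulas are algebraic identities for any data, and give
$$\mu_t-\mu_{t-1}=(\zeta_t+\tilde\nu_t)c_t,\qquad A_{t-1}-A_t=c_tc_t^\top .$$
Here $\zeta_t+\tilde\nu_t$ is the standardized prediction error of the multilevel model. The vector $c_t$ depends only on $(x_a,\lambda_a)_{a\le t}$, so it is predictable. By Lemma 1, sums over processed observations satisfy
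$$\Big(\sum_t\tilde\nu_t^2\Big)^{1/2}\le Y:=1+\Big(\sum_t\nu_t^2\Big)^{1/2},\qquad \mathbb EY\le1+\sqrt{\mathcal E}.$$

Let $t_0<t_1<\cdots$ be the refresh times of $Q$, starting with its creation. They are stopping times. For $t_i<t\le t_{i+1}$, define the predictable vector
$$z_t=A_{t_i}^{-1/2}c_t .$$
Use the same definition on the final incomplete interval, and put $z_t=0$ before creation or after halting. Applying $1-u\le-\log u$ to the eigenvalues of $A_{t_i}^{-1/2}A_{t_{i+1}}A_{t_i}^{-1/2}$ gives
$$a_i:=\sum_{t_i<t\le t_{i+1}}|z_t|^2=\operatorname{tr}\big(A_{t_i}^{-1}(A_{t_i}-A_{t_{i+1}})\big)\le\log\frac{\det A_{t_i}}{\det A_{t_{i+1}}}.$$
The matrices have order $\tilde O(1)$ and eigenvalues in $[\rho,N^{O(1)}]$. Telescoping, including the last interval, yields the deterministic bound
$$\sum_t|z_t|^2\le H,\qquad H=\tilde O(1). \tag{11}$$

For each completed interval put
$$X_i=\sum_{t_i<t\le t_{i+1}}\zeta_tz_t,\qquad Y_i=\sum_{t_i<t\le t_{i+1}}\tilde\nu_tz_t .$$
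Suppose that (9) causes the refresh at $t_{i+1}$. Replacing computed moments by exact ones changes its statistics negligibly, because a negligible quantity times $\rho^{-O(1)}$ is still negligible. Also, $\|\sum z_tz_t^\top\|_F\le\sum|z_t|^2$. At least one of the following must therefore hold:
$$a_i\ge\theta/2,\qquad |X_i|\ge\theta\omega/4,\qquad |Y_i|\ge\theta\omega/4 .$$

By (11), the first occurs at most $2H/\theta$ times.

For the second, add the squared norm of the current partial sum of $\zeta_tz_t$ to the sum of $|X_i|^2$ over completed intervals. At step $t$, this quantity has conditional expected increment at most $|z_t|^2$. Hence
$$\mathbb E\sum_i|X_i|^2\le H\,\mathbb P(Q\text{ is created}).$$
The expected number of occurrences is at most $16H(\theta\omega)^{-2}\,\mathbb P(Q\text{ is created})$.

For the third, Cauchy–Schwarz gives $\sum_i|Y_i|\le Y\sqrt H$. It occurs at most $4Y\sqrt H/(\theta\omega)$ times for each created node.

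Sum these bounds over all cells. At most $\tilde O(T)$ are created on any run, and $Y$ does not depend on the cell. Taking expectations and using $\omega\ge1$ proves the lemma. ∎

## Appendix D. Proofs of Theorem 1 and Its Corollaries

**Proof of Theorem 1.** We claim that, immediately after a refresh, the list of a level-$j$ node $\kappa_j$-dominates its cell, where $\kappa_j=7\theta(J-j+1)$. Lemma 4 covers the leaves. For internal nodes, use induction from level $J$ upward.

A child that is refreshed now has a $\kappa_{j+1}$-dominating list. Any other child has not been touched since its own last refresh, because every touch is processed immediately. It also fails (9). Apply Lemma 5 to a point of this child, then the old domination guarantee, and then Lemma 5 to the listed point. The old list now $(\kappa_{j+1}+6\theta)$-dominates the child. Grouping the combined lists adds at most $\theta$, which proves the claim.

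By Lemma 3(a), passing between computed and exact pairs adds at most $\theta$ at each end. The total at the root is at most
$$7\theta(J+1)+2\theta\le\eta/2 .$$
Since $e^{\eta/2}-1\le\eta$, this proves (7).

Every list has $O(L/\theta)=O(L^2/\eta)$ points. Excluding recursive calls, a refresh therefore costs $\tilde O(1/\eta)$, including the tests of its children. Lemma 6 gives (10). ∎

**Proof of Corollary 1.** In (a), $\xi_t$ is conditionally standard normal, so take $\nu_t=0$. In (b) and (d), take $\zeta_t=0$, for which the proof of Lemma 6 is pathwise. Substitute $u=f$ and $u=0$, respectively, in (2).

In (c), put $\sigma_t^2=s_{t-1}^2(x_t)+\lambda_t$ and $\zeta_t=\varepsilon_t/\sigma_t$. Then $\nu_t$ is predictable and square integrable, so $\mathbb E\zeta_t\nu_t=0$. Taking expectations in (2) with $u=f$ gives
$$\mathbb E\sum_t\nu_t^2\le\|f\|_k^2+\mathbb E\sum_t\varepsilon_t^2\Big(\frac1{\lambda_t}-\frac1{\sigma_t^2}\Big)\le\|f\|_k^2+\mathbb E\sum_t\frac{s_{t-1}^2(x_t)}{\sigma_t^2}\le\|f\|_k^2+2\gamma .$$
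The last step uses $u/(1+u)\le\log(1+u)$. ∎

**Proof of Corollary 2.** The UCB assertion follows from (7) and $(1+4\eta)(1-\eta)-\eta\ge1$.

For EI, let $\Psi(z)=\mathbb E(z+Z)_+$ and $z_-=\max(-z,0)$. Standard Gaussian tail estimates give $(\log\Psi)'(z)=O(1+z_-)$, and $\Psi(z)\le e^{-z^2/2}$ for $z\le0$.

Run LGLS with tolerance $\eta'=\eta/(CL)$, for a large constant $C$, and size parameter $N^2$. Fix $x$ with $\mathrm{EI}_t(x)\ge1/(2N)$, and put $z=(m_t(x)-y^*)/(\omega s_t(x))$. Then $z_-^2=O(L)$. EI increases in both the mean and the standard deviation, so the point $x'$ in (7) satisfies
$$\mathrm{EI}_t(x')\ge(1-\eta')\,\omega s_t(x)\,\Psi\Big(\frac{z-\eta'}{1-\eta'}\Big)\ge e^{-O(\eta'(1+z_-)^2)}\,\mathrm{EI}_t(x)\ge(1-\eta)\mathrm{EI}_t(x).$$
Choose the listed point with the largest computed EI. By Lemma 3(a), this loses less than $1/(2N)$. Points with EI below $1/(2N)$ are covered by the additive term. ∎

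## Appendix E. Proof of Theorem 2

Take an Orthogonal Vectors instance with $D=\lceil c\log n\rceil$ and $n$ large. We encode the first set $a_1,\dots,a_n$ in local groups of design points. Each vector $q$ of the second set is then encoded in the global trend.

**The kernel.** Set
$$\Gamma=2^{\lceil\log^3n\rceil},\qquad \epsilon=\Gamma^{-3},\qquad \ell=n^{-2},\qquad \lambda=100(D+1)^2 .$$
Use $k=k_{\rm loc}+\epsilon k_{\rm glo}$, where these Gaussian kernels have lengthscales $\ell$ and $1$. Dividing the kernel and all noise variances by $1+\epsilon$ normalizes the model without changing its posterior mean.

**The local groups.** Put $z_i=((i-1)/n,0)$ and
$$X_i=\{z_i\}\cup\{z_i+(0,b\ell/D):1\le b\le D,\ a_{ib}=1\}.$$
Let $G(x)=\sum_ik_{\rm glo}(x,z_i)$ and $\alpha_i=1-\epsilon G(z_i)$. At each $x\in X_i$, insert an observation with variance $\lambda$ and response
$$\alpha_i\big(k_{\rm loc}(x,z_i)+\lambda\mathbf 1_{x=z_i}\big)+\epsilon G(x). \tag{12}$$
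For $x=(x^{(1)},x^{(2)})\in X_i$, we have $G(x)=e^{-(x^{(2)})^2}G(z_i)$. Prefix sums of $e^{-(i/n)^2}$ give all these values in nearly linear time.

**The queries.** For $0\le b\le D$, put $o_b=1/2+b/(4D)$. Choose weights $w_b(q)$ so that
$$\psi_q(u)=\sum_{b=0}^Dw_b(q)e^{-(u-o_b)^2}$$
satisfies $\psi_q(0)=0$ and $\psi_q(b\ell/D)=\Gamma^{-2}q_b$ for $1\le b\le D$.

The identity
$$e^{-(u-o_b)^2}=e^{u-u^2}e^{-o_b^2}\big(e^{u/(2D)}\big)^b$$
makes this a polynomial interpolation problem. Its nodes lie in $[1,2]$ and are separated by at least $\ell/(2D^2)$. Lagrange's formula gives
$$\sum_b|w_b(q)|\le\Gamma^{-2}e^{O(\log^2n)}\le\Gamma^{-1}.$$

To process $q$, insert at each $(0,o_b)$ an observation with variance $\epsilon^{-4}$ and response $\epsilon^{-4}(w_b(q)-w_b(q'))$. Here $q'$ is the preceding query, and the initial weights are zero. Altogether $T\le2n(D+1)$. Round all responses to rationals within $\epsilon^2$. The entire sequence can be computed in $n\log^{O(1)}n$ bit operations.

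**The posterior after query $q$.** Define
$$G_q(x)=e^{-(x^{(1)})^2}\psi_q(x^{(2)}),\qquad \beta_i=\big(k_{\rm loc}(X_i,X_i)+\lambda I\big)^{-1}G_q(X_i).$$
We approximate $K^{-1}y$ by a vector $\tau$. On $X_i$, let $\tau$ equal $\alpha_i\mathbf 1_{z_i}-\epsilon\beta_i$. On each query observation, let it equal the corresponding weight increment. The increments telescope, so uniformly in $x$,
$$k_x^\top\tau=\sum_i\big(\alpha_ik_{\rm loc}(x,z_i)-\epsilon k_{\rm loc}(x,X_i)\beta_i\big)+\sum_bw_b(q)k_{\rm loc}(x,(0,o_b))+\epsilon G(x)+\epsilon G_q(x)+O(\epsilon^2n^2). \tag{13}$$

Local kernel values between different groups, or between a group and a query location, are at most $e^{-n^2}$. By (12), (13) and the definition of $\beta_i$, the residual $y-K\tau$ is $O(\epsilon^2n^2)$ on each group. At query observations it is $O(1)$, while their noise standard deviation is $\epsilon^{-2}$. Cauchy–Schwarz and $K\succeq\Lambda$ now give
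$$|m(x)-k_x^\top\tau|\le\sqrt{1+\epsilon}\,\big|\Lambda^{-1/2}(y-K\tau)\big|=O(\epsilon^2n^3).$$

It follows that $m(x)\le1/2$ when $x$ is farther than $\ell$ from every $z_i$. If $u=|x-z_i|/\ell\le1$, then
$$m(x)=e^{-u^2}+\epsilon H_i(x)+O(\epsilon^2n^3),$$
where
$$H_i(x)=G(x)-G(z_i)k_{\rm loc}(x,z_i)+G_q(x)-k_{\rm loc}(x,X_i)\beta_i .$$
We have $H_i(x)=-\Delta_i+O(nu)$, with $\Delta_i=k_{\rm loc}(z_i,X_i)\beta_i$. Since $e^{-u^2}\le1-u^2/2$ on $[0,1]$, both $m(z_i)$ and the supremum of $m$ on this neighborhood equal
$$1-\epsilon\Delta_i+O(\epsilon^2n^3). \tag{14}$$

If $a_i\cdot q=0$, then $G_q$ vanishes on $X_i$, so $\Delta_i=0$.

Otherwise, the entries of $G_q(X_i)$ lie in $[0,\Gamma^{-2}]$, and one is at least $\Gamma^{-2}/e$. The entries of $k_{\rm loc}(z_i,X_i)$ lie in $[1/e,1]$. The inverse defining $\beta_i$ differs from $I/\lambda$ by at most $(D+1)/\lambda^2$ in norm. Therefore
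$$\Delta_i\ge\Gamma^{-2}\Big(\frac1{e^2\lambda}-\frac{(D+1)^2}{\lambda^2}\Big)\ge\frac{\Gamma^{-2}}{8\lambda}.$$

Put $g=\Gamma^{-5}/(24\lambda)$. The error in (14) is $o(g)$, so we have shown two facts:

- If $a_i\cdot q=0$, then $m(z_i)\ge1-g$.
- Every point with $m(x)>1-2g$ lies within $\ell$ of a center $z_i$ for which $a_i\cdot q=0$.

**Decoding.** For (a), divide all responses by an integer $A=e^{O(\log^3n)}$ with $A^2\ge\sum_ty_t^2/\lambda_t$, and take $\eta=g/(2A)$. By (2), $\chi_T^2\le1$. For (b), multiply all responses by $A=100/g$, and take $\eta=1/2$.

In either case, if $q$ has an orthogonal partner, the shortlist contains a point whose unscaled mean exceeds $1-2g$. For each reported point, find the nearest center and test its vector against $q$. This finds an orthogonal pair whenever one exists and never reports a false one.

For EI in case (b), take $y^*=A(1-2g)$. An orthogonal partner makes the maximal EI at least 100, so the returned point has EI at least 49. Since $\mathrm{EI}\le(m-y^*)_++1$, its mean exceeds $y^*$, and the same decoding applies.

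Assumption 1 holds with $\log N=O(\log^3n)$. The proposed running time would thus solve Orthogonal Vectors in $O(n^{2-\delta/2})$ time for every $c$, where we may assume $\delta<1$. This contradicts SETH. ∎
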